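# A Direct Proof of the Stability of Error Bounds for Conic Inequalities with Dually Compact Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and He (Pac. J. Optim. 17 (2021) 321–335) estimated the radius of error bounds for a conic inequality with a dually compact ordering cone. They assume that the defining function has a closed epigraph and is $w$-quasi-subsmooth, and that zero is not on the boundary of its subdifferential. Three classes of perturbed functions are treated by three limiting arguments, and the largest class only in Asplund spaces. We obtain all three theorems, with the same constants, from one argument based on convex separation, a finite net and a geometric iteration. The argument works in arbitrary Banach spaces, which answers their question whether the Asplund assumption can be dropped.

**Key words:** *error bound, conic inequality, perturbation, dually compact cone, Clarke tangent cone*

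**Mathematics Subject Classification:** *49J52, 49J53, 90C31*

## 1 Introduction

An error bound estimates the distance to the solution set of a system by the amount by which the system is violated. Hoffman [6] proved such an estimate for linear inequalities. Its behavior under changes of the data was examined by Luo and Tseng [11] for linear systems, and by Kruger, López and Théra [10], in terms of a radius of error bounds, for convex functions.

Let $X$ and $Y$ be real Banach spaces, let $Y$ be ordered by a closed convex cone $K$, and let $Y^\bullet:=Y\cup\{\infty_Y\}$, where $\infty_Y$ is an added greatest element. Given $F:X\to Y^\bullet$ and $\bar x\in\operatorname{dom}(F):=F^{-1}(Y)$, write $S(F)$ for the solution set of the conic inequality

$$F(x)\le_K F(\bar x). \tag{CIE}$$

The error bound modulus $\operatorname{Er}(F)$ is the supremum of those $\tau>0$ for which

$$\tau\, d(x,S(F))\le d(F(x)-F(\bar x),-K)\quad\text{for all } x \text{ near } \bar x. \tag{1.1}$$

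It is $0$ if there is no such $\tau$. The right side of (1.1) is $+\infty$ outside $\operatorname{dom}(F)$. A perturbation $H:X\to Y$ is measured by

$$\|H\|_{\bar x}:=\limsup_{x\to\bar x}\frac{\|H(x)-H(\bar x)\|}{\|x-\bar x\|}.$$

Zheng and Ng [14] related the stability of (1.1), for subsmooth data and cones with nonempty interior, to the number

$$D:=d\big(0,\operatorname{bd}(\partial_KF(\bar x))\big). \tag{1.2}$$

Here $\partial_KF$ is a Clarke-type subdifferential, $\operatorname{bd}(E)$ is the boundary of the norm closure of $E$, and $d(0,\emptyset)=+\infty$. Hu and He then passed to the dually compact cones of [13], which include all closed convex cones in finite dimensions and so allow equality constraints. Their result [7, Theorems 3.3, 3.5 and 3.6] concerns the radii $\mathcal R_i$ and $\mathcal R_i(\kappa)$ of error bounds relative to three function classes $\mathcal F_i$. These objects, and the constant $M$ attached to $K$, are defined in Sections 2 and 3.

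**Theorem 1.1** (Hu and He). *Let $K\ne Y$ be dually compact, let $F\in\mathcal F_1$, and suppose that $0\notin\operatorname{bd}(\partial_KF(\bar x))$. Then*

$$\mathcal R_i\ge D\qquad\text{and}\qquad \mathcal R_i(\kappa)\ge D-\kappa M\quad(0<\kappa<D/M)$$

*for $i=2,3$. If $X$ and $Y$ are Asplund spaces, the same holds for $i=1$.*

The proof in [7] takes from [14] a sequence of approximately stationary points, a perturbation formula for $\partial_K$, and a theorem covering the case $0\in\operatorname{int}(\operatorname{cl}(\partial_KF(\bar x)))$. A subdifferential sum rule gives normals to the epigraph at nearby points, and one has to show that their weak* limit is again a normal. This last step needs a different justification for each class.

We use normals only at the reference point. Separation turns the hypothesis into a supply of Clarke tangent vectors, and dual compactness shows that finitely many of them suffice. By the definition of the Clarke tangent cone, these vectors can be followed from every nearby point of the epigraph. Following them repeatedly leads to a solution. No variational principle, sum rule or weak* limit is needed, and the largest class $\mathcal F_1$ is handled in all Banach spaces. Besides the Hahn–Banach theorem, we quote only the convexity of the Clarke tangent cone and the compactness of the closed convex hull of a compact set.

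The tools have a long history. The iteration is that of Graves [5]. Aubin and Frankowska [1] derived inverse function theorems from surjectivity of the Clarke derivative at one point when the range is finite dimensional; see [3, 8] for later tangential criteria. Jourani and Thibault [9] gave coderivative criteria for metric regularity in Banach spaces under compactness conditions akin to dual compactness. For conic inequalities, Zheng [12] obtained stable error bounds from a Slater condition on tangent derivatives. Our contribution is the short tangential proof of Theorem 1.1, with its constants and without its Asplund assumption.

## 2 Preliminaries

We write $B_X$ for the closed unit ball of $X$, $B(x,r)$ for an open ball, and $\sigma_C(y^*):=\sup_{c\in C}\langle y^*,c\rangle$. Put

$$K^+:=\{y^*\in Y^*\mid \langle y^*,k\rangle\ge0\ \ \forall k\in K\},\qquad \mathcal I_{K^+}:=\{y^*\in K^+\mid\|y^*\|=1\}.$$

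Let $A$ be a closed subset of a Banach space and let $a\in A$. A vector $w$ belongs to the Clarke tangent cone $T(A,a)$ if, whenever $a_n\to a$ in $A$ and $t_n\downarrow0$, there are $w_n\to w$ with $a_n+t_nw_n\in A$. This is a convex cone [4, Section 2.4]. The Clarke normal cone $N(A,a)$ consists of the continuous linear functionals that are nonpositive on it. If an open set $U$ meets $T(A,a)$, then

$$(z+tU)\cap A\ne\emptyset\quad\text{for all } z\in A \text{ near } a \text{ and all small } t\ge0, \tag{2.1}$$

since a sequence of counterexamples $(z_n,t_n)\to(a,0)$ would contradict the definition.

For $G:X\to Y^\bullet$ let

$$\operatorname{epi}_K(G):=\{(x,y)\mid x\in\operatorname{dom}(G),\ y\in G(x)+K\}.$$

Let $\Gamma$ be the set of all $G$ with $\bar x\in\operatorname{dom}(G)$ and $\operatorname{epi}_K(G)$ closed. For $G\in\Gamma$ and $x\in\operatorname{dom}(G)$, the coderivative and subdifferential of [14] are

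$$D_e^*G(x)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\operatorname{epi}_K(G),(x,G(x)))\},\qquad \partial_KG(x):=D^*_eG(x)(\mathcal I_{K^+}).$$

We abbreviate $T_G:=T(\operatorname{epi}_K(G),(\bar x,G(\bar x)))$. Adding an element of $\{0\}\times K$ maps the epigraph into itself, so $\{0\}\times K\subset T_G$.

The cone $K$ is *dually compact* [13] if there is a compact set $C\subset Y$ with

$$\|y^*\|\le\sigma_C(y^*)\quad\forall y^*\in K^+. \tag{2.2}$$

For such a cone we fix any such $C$ and set $M:=\max_{c\in C}\|c\|$. This is the constant of [7, Remark 3.4]. Passing to the closed convex hull preserves compactness and changes neither $\sigma_C$ nor $M$, so we take $C$ convex. We need the primal form of (2.2), an instance of a known duality for compactly epi-Lipschitzian convex sets (cf. [2]).

**Lemma 2.1.** *If $K\neq Y$ is dually compact, then $B_Y\subset C-K$ and $M\ge1$.*

*Proof.* The set $C-K$ is closed and convex. If $y\notin C-K$, some $y^*$ satisfies $\sigma_{C-K}(y^*)<\langle y^*,y\rangle$. The left side is finite, so $y^*\in K^+$. Hence $\|y^*\|\le\sigma_C(y^*)<\langle y^*,y\rangle$, and $\|y\|>1$. Finally, since $K\ne Y$, there is $y^*\in\mathcal I_{K^+}$, and $1\le\sigma_C(y^*)\le M$. □

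## 3 Main Results

We first recall the classes and radii of [7, 14]. A function $G\in\Gamma$ is *quasi-subsmooth* at $\bar x$ if for all $\varepsilon,R>0$ there is $\delta>0$ such that

$$\langle x^*,x-z\rangle\le\langle y^*,G(x)-G(z)\rangle+\varepsilon\|x-z\| \tag{3.1}$$

for all $x,z\in B(\bar x,\delta)\cap\operatorname{dom}(G)$, $y^*\in\mathcal I_{K^+}$ and $x^*\in D_e^*G(z)(y^*)\cap RB_{X^*}$. It is *$w$-quasi-subsmooth* at $\bar x$ if this is required only for $z=\bar x$. The three classes are:

- $\mathcal F_1$: the $G\in\Gamma$ that are $w$-quasi-subsmooth at $\bar x$;
- $\mathcal F_2$: the $G\in\Gamma$ that are quasi-subsmooth at $\bar x$ and continuous near $\bar x$;
- $\mathcal F_3$: the $G\in\Gamma$ with convex epigraph.

Clarke normals to a convex set are normals in the sense of convex analysis, so members of $\mathcal F_3$ satisfy (3.1) with $\varepsilon=0$. Thus

$$\mathcal F_2\cup\mathcal F_3\subset\mathcal F_1. \tag{3.2}$$

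For fixed $F\in\Gamma$, $i\in\{1,2,3\}$ and $\kappa>0$, with $\inf\emptyset=+\infty$, put

$$\operatorname{Er}_i(\varepsilon):=\inf\{\operatorname{Er}(F+H)\mid H:X\to Y,\ \|H\|_{\bar x}\le\varepsilon,\ F+H\in\mathcal F_i\},$$

$$\mathcal R_i:=\inf\{\varepsilon>0\mid \operatorname{Er}_i(\varepsilon)=0\},\qquad \mathcal R_i(\kappa):=\inf\{\varepsilon>0\mid\operatorname{Er}_i(\varepsilon)<\kappa\}.$$

The function $F$ has a *stable error bound* at $\bar x$ with respect to $\mathcal F_i$ if $\mathcal R_i(\kappa)>0$ for some $\kappa>0$.

All these notions are invariant under translations. **In the proofs we therefore assume that $\bar x=0$ and that $F$, $G$ and $H$ vanish at $0$.** The letter $r$ always denotes a finite positive number.

The first lemma produces tangent vectors.

**Lemma 3.1.** *Let $G\in\Gamma$ and $d(0,\partial_KG(\bar x))\ge r$. If $\lambda,\varepsilon>0$ and $y\in Y$ satisfies $\|y\|\le\lambda r$, then $T_G$ meets $B(0,\lambda)\times B(-y,\varepsilon)$.*

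*Proof.* Otherwise we can separate the convex cone $T_G$ from this open convex set. So some $(x^*,-y^*)\ne0$ is nonpositive on $T_G$ and nonnegative on $B(0,\lambda)\times B(-y,\varepsilon)$. The second property gives

$$\lambda\|x^*\|+\varepsilon\|y^*\|\le\langle y^*,y\rangle\le\lambda r\|y^*\|.$$

Hence $y^*\ne0$, and after scaling, $\|y^*\|=1$ and $\|x^*\|<r$. Since $\{0\}\times K\subset T_G$, the first property gives $y^*\in K^+$ and $x^*\in\partial_KG(0)$. This contradicts $d(0,\partial_KG(0))\ge r$. □

Next we transfer the hypothesis from $F$ to $F+H$. The estimate corresponds to [14, Proposition 3.9], and we derive it from Lemma 3.1.

**Lemma 3.2.** *Let $F\in\Gamma$, $G=F+H\in\mathcal F_1$ and $d(0,\partial_KF(\bar x))\ge r>\|H\|_{\bar x}$. Then $d(0,\partial_KG(\bar x))\ge r-\|H\|_{\bar x}$.*

*Proof.* Let $x^*\in D_e^*G(0)(y^*)$ with $y^*\in\mathcal I_{K^+}$, and let $\rho>\|x^*\|+\|H\|_{\bar x}$. By (3.1) with $z=0$, every $(x,y)\in\operatorname{epi}_K(F)$ with $x$ near $0$ satisfies

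$$\langle y^*,y\rangle\ge\langle y^*,F(x)\rangle=\langle y^*,G(x)\rangle-\langle y^*,H(x)\rangle\ge-\rho\|x\|.$$

Each $(u,v)\in T_F$ is a limit of vectors $(u_n,v_n)$ with $t_n(u_n,v_n)\in\operatorname{epi}_K(F)$ and $t_n\downarrow0$. Therefore $\langle y^*,v\rangle\ge-\rho\|u\|$ on $T_F$.

Given $y\in rB_Y$, Lemma 3.1 provides $(u,v)\in T_F$ with $\|u\|<1$ and $v$ arbitrarily close to $-y$. Hence $\langle y^*,y\rangle\le\rho$. Taking the supremum over $y\in rB_Y$ gives $r\le\rho$, and so $r\le\|x^*\|+\|H\|_{\bar x}$. □

The third lemma is the main step. It requires no subsmoothness.

**Lemma 3.3.** *Let $K\ne Y$ be dually compact, $G\in\Gamma$ and $d(0,\partial_KG(\bar x))\ge r$. Then $\operatorname{Er}(G)\ge r/M$.*

*Proof.* Fix $\varepsilon\in(0,\frac12)$ and put

$$A:=\operatorname{epi}_K(G),\qquad\lambda:=M/r,\qquad L:=\lambda/(1-2\varepsilon).$$

Choose $c_1,\dots,c_m\in C$ such that the balls $B(c_j,\varepsilon)$ cover $C$. By Lemma 3.1, each open set $U_j:=B(0,\lambda)\times B(-c_j,\varepsilon)$ meets $T_G$. By (2.1), there is $\delta>0$ such that $(x,y)+\|y\|U_j$ meets $A$ for every $j$ and every $(x,y)$ in

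$$W:=\{(x,y)\in A\mid\|x\|+L\|y\|<2\delta\}.$$

Let $(x,y)\in W$ and $t:=\|y\|$. By Lemma 2.1, $y=t(c-k)$ with $c\in C$ and $k\in K$. Choose $j$ with $\|c-c_j\|<\varepsilon$, and then $(u,v)\in U_j$ with $(x+tu,y+tv)\in A$. Adding $(0,tk)$, we get

$$(x',y'):=(x+tu,\ t(c+v))\in A.$$

Since $\|c+v\|<2\varepsilon$ and $\|u\|<\lambda$,

$$\|y'\|\le2\varepsilon\|y\|,\qquad\|x'-x\|\le\lambda\|y\|\le L(\|y\|-\|y'\|). \tag{3.3}$$

The second estimate shows that $(x',y')\in W$, so the step can be repeated. Starting from $(x,y)$, we obtain points $(x_n,y_n)\in A$ with $y_n\to0$ and $\sum_n\|x_{n+1}-x_n\|\le L\|y\|$. Thus $x_n$ converges to some $z$ with $\|z-x\|\le L\|y\|$. As $A$ is closed, $(z,0)\in A$, that is, $z\in S(G)$. This proves

$$d(x,S(G))\le L\|y\| \tag{3.4}$$

for $(x,y)\in W$. If $(x,y)\in A\setminus W$ and $\|x\|<\delta$, then (3.4) also holds, because $d(x,S(G))\le\|x\|<\delta<L\|y\|$.

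Taking the infimum over $y\in G(x)+K$ gives $d(x,S(G))\le L\,d(G(x),-K)$ on $B(0,\delta)$. Hence $\operatorname{Er}(G)\ge(1-2\varepsilon)r/M$, and we let $\varepsilon\downarrow0$. □

The last lemma covers the case where zero is interior to the closure of the subdifferential. It is due to Zheng and Ng [14, Theorem 4.1]; we include a proof for completeness.

**Lemma 3.4.** *Let $F\in\mathcal F_1$, $rB_{X^*}\subset\operatorname{cl}(\partial_KF(\bar x))$ and $\|H\|_{\bar x}<r$. Then $\operatorname{Er}(F+H)\ge r-\|H\|_{\bar x}$.*

*Proof.* Given $\varepsilon>0$, take $\delta$ from (3.1) for $F$, with $z=0$ and $R=r+\varepsilon$. Shrink it so that $\|H(x)\|\le(\|H\|_{\bar x}+\varepsilon)\|x\|$ on $B(0,\delta)$.

Let $x\in B(0,\delta)\cap\operatorname{dom}(F)$. Some element of $rB_{X^*}$ takes the value $r\|x\|$ at $x$. Within distance $\varepsilon$ of it there is an $x^*\in D_e^*F(0)(y^*)$ with $y^*\in\mathcal I_{K^+}$. For every $k\in K$, (3.1) yields

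$$(r-2\varepsilon)\|x\|\le\langle y^*,F(x)+k\rangle\le\|(F+H)(x)+k\|+(\|H\|_{\bar x}+\varepsilon)\|x\|.$$

Thus $(r-\|H\|_{\bar x}-3\varepsilon)\|x\|\le d((F+H)(x),-K)$. Since $d(x,S(F+H))\le\|x\|$, the claim follows as $\varepsilon\downarrow0$. □

**Theorem 3.5.** *Let $X$ and $Y$ be Banach spaces and let $K\ne Y$ be dually compact. Suppose that $F\in\mathcal F_1$ and $0\notin\operatorname{bd}(\partial_KF(\bar x))$, and let $D\in(0,+\infty]$ be given by (1.2). Then*

$$\operatorname{Er}(F+H)\ge\frac{D-\|H\|_{\bar x}}{M} \tag{3.5}$$

*for every $H:X\to Y$ with $F+H\in\mathcal F_1$ and $\|H\|_{\bar x}<D$. Consequently, for $i=1,2,3$:*

(i) $\mathcal R_i\ge D$;

(ii) $\mathcal R_i(\kappa)\ge D-\kappa M$ *whenever* $0<\kappa<D/M$.

*In particular, $F$ has a stable error bound at $\bar x$ with respect to each $\mathcal F_i$.*

*Proof.* Let $\|H\|_{\bar x}<r<D$. The ball $rB_{X^*}$ is connected and misses the boundary of $\operatorname{cl}(\partial_KF(\bar x))$. It is therefore either disjoint from this closure or contained in it. In the first case, Lemmas 3.2 and 3.3 give

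$$\operatorname{Er}(F+H)\ge(r-\|H\|_{\bar x})/M.$$

In the second case, Lemma 3.4 gives the same inequality, because $M\ge1$. Letting $r\uparrow D$ proves (3.5).

By (3.2) and (3.5), $\operatorname{Er}_i(\varepsilon)\ge(D-\varepsilon)/M$ for $0<\varepsilon<D$ and $i=1,2,3$. This bound is positive, which gives (i). It is at least $\kappa$ when $\varepsilon\le D-\kappa M$, which gives (ii). □

**Remark 3.6.** The cases $i=2$ and $i=3$ of Theorem 3.5 are Theorems 3.5 and 3.6 of [7]. The case $i=1$ is Theorem 3.3 of [7] with no Asplund assumption on either space. The question raised after Remark 3.4 of that paper thus has an affirmative answer.

**Remark 3.7.** The $w$-quasi-subsmoothness of $F+H$ is used only in Lemma 3.2, and it cannot be omitted there. Take $X=Y=\mathbb R$, $K=\mathbb R_+$, $\bar x=0$, $F(x)=x$ and $H(x)=x^2\sin(1/x)$, with $H(0)=0$. Then $\|H\|_{\bar x}=0$ and $\partial_KF(0)=\{1\}$, whereas $\partial_K(F+H)(0)=[0,2]$. So the inclusion in [7, Lemma 3.2], stated there for $F+H\in\Gamma$, also needs an extra hypothesis. This does not affect the theorems of [7], whose proofs use it only for $F+H\in\mathcal F_1$.
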